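\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mg}{\operatorname{mg}}
\newcommand{\Fill}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eLlen}{\varepsilon\mathcal{L}_{\mathrm{len}}}

\title{Learning Erasing Equal-Length Relational Pattern Languages from Randomly Filled Examples:\\ An Exact Threshold over Binary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An erasing equal-length pattern language is described by a terminal word and a monoid of admissible gap lengths. Over two letters, these languages are not learnable in the limit from positive data. We determine exactly when this obstruction survives random substitutions. An adversary fixes the gap lengths of all examples in advance, and the gaps are filled with independent, identically distributed letters. Every admissible vector of gap lengths must, for all large $N$, be used at least $f(N)$ times among the first $N$ examples, where $f$ is non-decreasing and unbounded. We prove that the binary class is learnable with probability one if and only if $\sum_N f(N)^2/N^2$ diverges. If the series converges, no learner guarantees a success probability bounded away from zero, even for patterns with three variable blocks.

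We also give an efficient exact learner for all equal-length patterns. It assumes letter probabilities bounded away from zero and independent variable lengths from a class of distributions that includes all geometric and Poisson distributions. It is given a bound $n$ on the pattern length and a lower bound $\tau$ on the probabilities of the shortest substitutions, and runs in time polynomial in $n$ and $1/\tau$. A polynomial bound in $n$ alone is impossible, even for geometric lengths of mean one.
\end{abstract}

\section{Introduction}

The pattern languages of Angluin~\cite{Ang80} and their erasing variant~\cite{Shi82} are standard test cases for Gold's model of learning in the limit from positive data~\cite{Gold67}. In a relational pattern~\cite{GZ11}, the strings that replace the occurrences of a variable are linked by a relation other than equality. For the equal-length relation~\cite{HMZ22,MZ25}, only their lengths are linked. The resulting class $\eLlen$ of erasing languages is learnable over three or more letters~\cite{MZ25}. Mousawi and Zilles~\cite{MZ26} recently proved that it is not learnable over two.

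Their proof represents a pattern by its terminal word and by the monoid of vectors that list the possible lengths of the gaps around the terminals. They ask how much of this monoid can be recovered from examples that do not show where the terminals are. Over two letters, it can happen that every word with a given vector is also explained by some other vector. No single example then certifies that the vector belongs to the monoid.

This leaves open whether the information is lost, or only hidden by an adversarial choice of the substituted letters. General results do not settle the matter. Drawing examples from an arbitrary distribution on the language gives no more power than Gold's model~\cite{Ang88}. The general positive results of~\cite{Ang88} need independent examples from an enumerable family of computable distributions, and are not efficient. Efficient algorithms exist for other pattern classes. Rossmanith and Zeugmann~\cite{RZ01} learn Angluin's non-erasing patterns from random substitutions, with a time bound exponential in the number of variables. Case et al.~\cite{CJRSZ06} learn, in polynomial time, erasing patterns without repeated variables whose terminal blocks have a known constant length.

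We let the substituted letters be random and study what can then be recovered. Our main results are:
\begin{itemize}
\item Suppose that an adversary fixes the sequence of vectors in advance, but must eventually use each vector of the monoid at least $f(N)$ times in the first $N$ steps, for a non-decreasing unbounded $f$. Over two letters, $\eLlen$ is learnable with probability one if and only if
\begin{equation}\label{eq:series}
\sum_{N\ge1}\frac{f(N)^2}{N^2}=\infty
\end{equation}
(Theorem~\ref{thm:main}). Thus frequencies of order $\sqrt{N/\log N}$ suffice, and frequencies of order $\sqrt N/\log N$ do not.
\item Below the threshold, no learner guarantees a success probability bounded away from zero, even for three variable blocks (Section~\ref{sec:neg}). This strengthens the non-learnability theorem of~\cite{MZ26}. Above it, the monoid itself is identified, over every alphabet and without knowledge of the letter probabilities (Section~\ref{sec:pos}).
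\item Suppose that the variable lengths are independent and \emph{moderate}, for instance geometric or Poisson with unknown parameters, and that the letter probabilities are bounded away from zero. Then every pattern of length at most $n$ is learned exactly, with high probability, in time polynomial in $n$ and $1/\tau$ (Section~\ref{sec:poly}). Here $\tau$ is a given lower bound on the probability of erasing all variables, and on that of giving one specified variable length one and erasing the rest.
\item The parameter $1/\tau$ can be exponential in the number of variables, and it cannot be dropped. For geometric lengths of mean one, $2^{\Omega(n^{1/4}/\sqrt{\log n})}$ examples are necessary (Section~\ref{sec:lower}).
\end{itemize}

We build on several known ideas. Section~\ref{sec:neg} uses the shift of adjacent terminals from~\cite{MZ26}, a locking argument in the manner of Blum and Blum~\cite{BB75}, and the fact that square-summable perturbations of a product measure cannot be reliably detected. That fact goes back to Kakutani~\cite{Kak48} and is related to the square root law of steganography~\cite{Ker07}. Lemma~\ref{lem:test} adapts the duality and complex-analytic method developed for lossy population recovery~\cite{MS13,PSW17}. The halving step in Lemma~\ref{lem:search} resembles the partial identifiers of Wigderson and Yehudayoff~\cite{WY16}.

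\section{Preliminaries}

\subsection{Equal-Length Patterns and Gap Monoids}

We follow the terminology of~\cite{MZ26}. Let $\Sigma$ be a finite alphabet containing distinct letters $a,b$, and let $\N=\{0,1,2,\dots\}$. We write $w[i]$ for the $i$th letter of a word $w$ and $|w|_b$ for the number of $b$'s in $w$. For a letter $c$, let $\chi(c)=1$ if $c=b$, and $\chi(c)=0$ otherwise.

A \emph{pattern} $p$ is a non-empty string of letters and variables. Its letters form its \emph{terminal word} $s=c_1\cdots c_m$. They cut $p$ into $m+1$ \emph{gaps}, numbered from $0$, and the non-empty gaps are the \emph{variable blocks}. The \emph{gap vector} $\gamma(x)\in\N^{m+1}$ of a variable $x$ counts its occurrences in each gap. The gap vectors generate the \emph{gap monoid} $M$ of $p$ under addition. The set $\mg(M)$ of minimal generators of $M$ is contained in every generating set.

The \emph{size} of $v=(v_0,\dots,v_m)$ is $|v|=v_0+\dots+v_m$. Its \emph{fillings} are the words $w_0c_1w_1\cdots c_mw_m$ with $w_j\in\Sigma^{v_j}$, and they form the set $\Fill_s(v)$. If $w\in\Fill_s(v)$, we call $v$ a \emph{split vector} of $w$. The erasing equal-length language of $p$ is
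\[
L_s(M)=\bigcup_{v\in M}\Fill_s(v),
\]
and $\eLlen$ is the class of these languages. Every finitely generated submonoid of $\N^{m+1}$ is the gap monoid of a pattern with terminal word $s$, unless $s$ is empty and the monoid is $\{0\}$.

A filling of $v$ has length $m+|v|$ and carries the terminals at the positions
\[
T(v)=\{v_0+\dots+v_{j-1}+j\mid 1\le j\le m\}.
\]
The size $|v|$ and the set $T(v)$ together determine $v$.

\subsection{Random Fillings and Schedules}

A \emph{letter distribution} is a probability distribution on $\Sigma$ with full support. We denote the probability of $b$ by $q$, so $0<q<1$. A \emph{random filling} of $v$ draws the letters outside $T(v)$ independently from this distribution. We write $\E_v$ for the expectation over a random filling of $v$.

Throughout, $f$ is a non-decreasing unbounded function from the positive integers to $\N$.

\begin{definition}
A \emph{schedule} for $M$ is a sequence $u_1,u_2,\dots$ of elements of $M$. A vector is \emph{$f$-frequent} if, for all sufficiently large $N$, it occurs at least $f(N)$ times among $u_1,\dots,u_N$. The schedule is \emph{$f$-dense} if every element of $M$ is $f$-frequent.
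\end{definition}

The meaning of ``sufficiently large'' may depend on the vector. A learner receives independent random fillings $w_1,w_2,\dots$ of $u_1,u_2,\dots$ and outputs a pattern after each word. It does not see the schedule. It \emph{succeeds} if its outputs converge to one pattern that generates $L_s(M)$.

On an $f$-dense schedule, almost surely every word of $L_s(M)$ appears, so the learner receives a text in Gold's sense. Hence, for $|\Sigma|\ge3$, the learner of~\cite{MZ25} succeeds with probability one for every $f$.

\section{Non-Learnability below the Threshold}\label{sec:neg}

In this section, $\Sigma=\{a,b\}$, the letter distribution is fixed, and $s=aab$. Learners may be randomized and need not be computable.

The proof in~\cite{MZ26} uses one ascending chain of languages and its union. That does not suffice here, because a learner could toss a coin to decide whether to bet on the union. We need a family in which \emph{every} member is the union of smaller members. For rational $r>0$, let
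\[
M_r=\{(\alpha,0,y,z)\in\N^4\mid y\le r\alpha,\ y\equiv\alpha\!\!\pmod 2\},\qquad L_r=L_{aab}(M_r).
\]
By Gordan's lemma, $M_r$ is finitely generated. It is thus the gap monoid of a pattern with exactly three variable blocks. Put $M_r^-=\bigcup_{r'<r}M_{r'}$. Let $\mathcal R$ be the set of positive rationals whose numerator and denominator, in lowest terms, have an odd sum. This set is dense in $(0,\infty)$.

\begin{lemma}\label{lem:family}
If $r'<r$, then $L_{r'}\subsetneq L_r$. If $r\in\mathcal R$, then every word of $L_r$ has a split vector in $M_r^-$.
\end{lemma}

\begin{proof}
Choose odd $\alpha,y$ with $r'<y/\alpha<r$, and consider the word
\[
b^\alpha\,aa\,(ba)^{(y-1)/2}\,bb.
\]
It contains $aa$ only once. The number of letters between this factor and a later $b$ is even, except for the last $b$, where it is $y$. Hence its only split vector in $M_r$ is $(\alpha,0,y,0)$, which is not in $M_{r'}$. This proves the first statement.

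Now let $r\in\mathcal R$, and let $w$ be a filling of $(\alpha,0,y,z)\in M_r$. If $y=0$ or $y<r\alpha$, this vector lies in $M_r^-$. Otherwise $y=r\alpha>0$. Then $(\alpha,y)$ is an integer multiple of a pair with odd sum. Since $\alpha+y$ is even, the multiplier is even, and so is $\alpha$. Consider the letter of $w$ that follows the terminals $aa$.
\begin{itemize}
\item If it is $a$, then $w$ has the split vector $(\alpha+1,0,y-1,z)$.
\item If it is $b$, then $w$ has the split vector $(\alpha,0,0,y+z)$.
\end{itemize}
Both vectors belong to $M_r^-$.
\end{proof}

Next we show that an adversary can meet its obligations almost unnoticed. A sequence $\lambda_1,\lambda_2,\dots$ of distributions on vectors \emph{produces} independent words, the $i$th being a random filling of a vector drawn from $\lambda_i$.

\begin{lemma}\label{lem:hide}
Suppose $\sum_N f(N)^2/N^2<\infty$, and let $0<\epsilon\le1$. Let $\lambda_1,\lambda_2,\dots$ be distributions on $M_r$, and let $P_i$ be the distribution of the $i$th word they produce. Assume $\liminf_i P_i(w)>0$ for every $w\in L_r$. Then there are distributions $\lambda'_1,\lambda'_2,\dots$ on $M_r$ with the following properties.
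\begin{enumerate}
\item Independent draws from $\lambda'_1,\lambda'_2,\dots$ almost surely form an $f$-dense schedule for $M_r$.
\item For every $N$, the distributions of the first $N$ words produced by the two sequences have total variation distance at most $\epsilon/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_i=4f(2i)/i$. Then $\sum_i\xi_i^2<\infty$. The terms with $N/2\le i\le N$ show that $\sum_{i\le N}\xi_i\ge2f(N)$.

Enumerate $M_r$ as $v^{(1)},v^{(2)},\dots$, and let $U_k$ be the distribution of a random filling of $v^{(k)}$. Each vector has finitely many fillings. Hence there is $\omega_k\in(0,1]$ such that, for all large $i$, every filling $w$ of $v^{(k)}$ has $P_i(w)\ge\omega_k$. Choose $I_1<I_2<\cdots$ so that this holds for all $i\ge I_k$ and
\begin{equation}\label{eq:tail}
\omega_k^{-1/2}\Bigl(\sum_{i\ge I_k}\xi_i^2\Bigr)^{1/2}\le 2^{-k}\,\frac{\epsilon}{4}.
\end{equation}
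Put $d_i=\xi_i\sum_{k:I_k\le i}\omega_k^{-1/2}$. By~\eqref{eq:tail} and the triangle inequality in $\ell^2$, we have $\sum_i d_i^2\le\epsilon^2/16$.

The distribution $\lambda'_i$ selects each $v^{(k)}$ with $I_k\le i$ with probability $\xi_i$, and otherwise draws from $\lambda_i$. These selection probabilities sum to at most $d_i\le1$, so $\lambda'_i$ is well defined.

For fixed $k$, the selections of $v^{(k)}$ at different times are independent events whose probabilities have a divergent sum. By the strong law of large numbers for such events, their number up to time $N$ is almost surely $(1+o(1))\sum_{i\le N}\xi_i$. This is eventually at least $f(N)$, which proves property~1.

The $i$th word now has the distribution $P'_i=P_i+\xi_i\sum_{k:I_k\le i}(U_k-P_i)$. For $i\ge I_k$, the function $U_k/P_i-1$ has squared norm
\[
\sum_w \frac{U_k(w)^2}{P_i(w)}-1\le\frac1{\omega_k}
\]
in $L^2(P_i)$. Thus $P'_i/P_i$ has mean $1$ and variance at most $d_i^2$ under $P_i$. By independence, the likelihood ratio of the first $N$ words has variance at most
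\[
\prod_i(1+d_i^2)-1\le e^{\epsilon^2/16}-1\le\epsilon^2/8 .
\]
The total variation distance is at most half the square root of this variance. This proves property~2.
\end{proof}

To lock the learner, we use finite initial segments together with a promise about the future. An \emph{$r$-plan} is a tuple $C=(\lambda_1,\dots,\lambda_N;\varphi)$ with $N\ge1$. The $\lambda_i$ are finitely supported distributions on $M_r^-$. The \emph{floor} $\varphi$ is a finitely supported non-negative function on $M_r^-$ whose sum is less than~$1$. A plan $(\lambda_1,\dots,\lambda_{N'};\varphi')$ \emph{extends} $C$ if $N'\ge N$, $\varphi'\ge\varphi$, and $\lambda_i\ge\varphi$ for $N<i\le N'$. This relation is transitive.

For a given learner, let $\Pi(C,r)$ be the probability that its output generates $L_r$ after it has read the $N$ words produced by $\lambda_1,\dots,\lambda_N$.

\begin{lemma}\label{lem:lock}
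Suppose $\sum_N f(N)^2/N^2<\infty$. Let $r\in\mathcal R$, and assume that the learner succeeds with probability at least $\epsilon>0$ on every $f$-dense schedule for $M_r$. Then every $r$-plan $C$ extends to an $r$-plan $C'$ such that $\Pi(C'',r)\ge\epsilon/2$ for all $r$-plans $C''$ extending $C'$.
\end{lemma}

\begin{proof}
Suppose not, and enumerate $M_r$ as $v^{(1)},v^{(2)},\dots$. Starting with $C_0=C$, we obtain an $r$-plan $C_k$ from $C_{k-1}$ in three steps.
\begin{enumerate}
\item Append one distribution, namely the floor with the missing mass placed on $0$.
\item Raise the floor so that it is positive on some split vector of each filling of $v^{(k)}$, keeping its sum below $1$. Lemma~\ref{lem:family} provides such vectors in $M_r^-$.
\item Extend the result to an $r$-plan $C_k$ with $\Pi(C_k,r)<\epsilon/2$. This is possible by our supposition.
\end{enumerate}
The plans define an infinite sequence $\lambda_1,\lambda_2,\dots$. Because of the floors, it satisfies the assumption of Lemma~\ref{lem:hide}. Run the learner on the words produced by the resulting $\lambda'_1,\lambda'_2,\dots$.

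By property~1, it succeeds with probability at least $\epsilon$. By property~2, its output at the time when $C_k$ ends generates $L_r$ with probability at most $3\epsilon/4$, for every $k\ge1$. These times tend to infinity. Fatou's lemma therefore bounds the probability of success by $3\epsilon/4$, a contradiction.
\end{proof}

We can now lock the learner on more languages than it has probability for.

\begin{theorem}\label{thm:neg}
Let $|\Sigma|=2$, fix a letter distribution, and suppose $\sum_N f(N)^2/N^2<\infty$. For every learner and every $\epsilon>0$, there are a pattern with exactly three variable blocks and an $f$-dense schedule for its gap monoid on which the learner succeeds with probability less than $\epsilon$.
\end{theorem}

\begin{proof}
Otherwise Lemma~\ref{lem:lock} applies to every $r\in\mathcal R$. Fix an integer $k>2/\epsilon$. Choose $r_1\in\mathcal R$, and apply the lemma to any $r_1$-plan to obtain $C_1$.

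Suppose the $r_j$-plan $C_j$ has been defined. It involves finitely many vectors, all in $M_{r_j}^-$. It is therefore also an $r_{j+1}$-plan for some $r_{j+1}\in\mathcal R$ with $r_{j+1}<r_j$. Apply the lemma to $r_{j+1}$ and $C_j$ to obtain $C_{j+1}$.

For every $j\le k$, the plan $C_k$ is an $r_j$-plan extending $C_j$. Hence $\sum_{j\le k}\Pi(C_k,r_j)\ge k\epsilon/2>1$. But the languages $L_{r_j}$ are distinct by Lemma~\ref{lem:family}, so these are probabilities of disjoint events.
\end{proof}

\section{Learning above the Threshold}\label{sec:pos}

From now on, $\Sigma$ is any alphabet with at least two letters. This section establishes the converse of Theorem~\ref{thm:neg}, under an assumption weaker than density.

\begin{theorem}\label{thm:pos}
Suppose that~\eqref{eq:series} holds. There is a learner, computable if $f$ is, with the following property. Let the target have terminal word $s$ and gap monoid $M$, and let the letter distribution be arbitrary. Consider a schedule for $M$ in which $0$ occurs and every element of $\mg(M)$ is $f$-frequent. Then, with probability one, the learner converges to a pattern with terminal word $s$ and gap monoid $M$.
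\end{theorem}

The starting point is that all vectors place the same number of terminals. This yields a statistic that responds to just one vector. For $z\in[0,1]$, define
\[
G_v(w;z)=\prod_{i\in T(v)}\bigl(\chi(w[i])-z\bigr)\quad\text{if }|w|=m+|v|,
\]
and $G_v(w;z)=0$ otherwise. Let $\theta=\prod_{j=1}^m(\chi(c_j)-q)$, and note that $\theta\ne0$.

\begin{lemma}\label{lem:parity}
For all $u,v\in\N^{m+1}$, we have $\E_u\,G_v(w;q)=\theta\cdot\one[u=v]$.
\end{lemma}

\begin{proof}
The cases $u=v$ and $|u|\ne|v|$ are immediate. Otherwise, $T(u)$ and $T(v)$ are distinct sets of the same cardinality, so some $i\in T(v)$ lies outside $T(u)$. The factor $\chi(w[i])-q$ has mean zero and is independent of the other factors.
\end{proof}

\begin{example}
Let $s=aab$, with uniform letters from $\{a,b\}$. Every filling of $v=(0,0,2,0)$ is also a filling of $(1,0,1,0)$ or of $(0,0,0,2)$. This is the ambiguity exploited in~\cite{MZ26}. However, the number of $b$'s at the positions $T(v)=\{1,2,5\}$ is always odd in a filling of $v$. In a random filling of any other vector of size~$2$, it is odd with probability $1/2$.
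\end{example}

\paragraph{The learner.}
Let $H_J=\sum_{N\le J}f(N)^2/N^2$. Stage $t=1,2,\dots$ takes place at the first time $J$ with $H_J\ge t^2$. Between stages, the hypothesis is unchanged. In stage $t$, write $H=H_J$ and proceed as follows.
\begin{enumerate}
\item Take a shortest word among $w_1,\dots,w_J$ as the terminal word $s$. If no word is longer, output $s$ and end the stage.
\item Let $\hat q$ be the average of $(|w_i|_b-|s|_b)/(|w_i|-|s|)$ over all $i\le J$ with $|w_i|>|s|$, clipped to $[0,1]$.
\item For every vector $v$ with $1\le|v|\le t$, compute
\[
Z_v=\sum_{i\le J}\alpha_i\,G_v(w_i;\hat q),\qquad\text{where }\alpha_i=\sum_{N=i}^J\frac{f(N)}{N^2}.
\]
Accept $v$ if $|Z_v|\ge H^{3/4}$.
\item Compute the minimal generators of the monoid generated by the accepted vectors. Output a canonical pattern with terminal word $s$ and these gap vectors.
\end{enumerate}
Before the first stage, and whenever the output would be the empty string, the learner outputs an arbitrary pattern.

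\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Consider a stage after the vector $0$ has occurred, so that $s$ is correct. If $M=\{0\}$, the output is $s$. Otherwise we may assume that a non-zero vector has occurred as well.

The dual form of Hardy's inequality~\cite[Theorem~331]{HLP52} states that
\[
\sum_{i\ge1}\Bigl(\sum_{N\ge i}\frac{x_N}{N}\Bigr)^2\le4\sum_{N\ge1}x_N^2
\]
for non-negative $x_N$. Taking $x_N=f(N)/N$ for $N\le J$, and $x_N=0$ otherwise, gives $\sum_i\alpha_i^2\le4H$. Put
\[
A_v=\sum_{i\le J}\alpha_i\one[u_i=v]=\sum_{N\le J}\frac{f(N)}{N^2}\,\bigl|\{i\le N\mid u_i=v\}\bigr|.
\]
Then $A_v=0$ if $v\notin M$. If $v$ is $f$-frequent, then $A_v\ge H-O(1)$, with a constant that does not depend on the stage.

We have $|G_v|\le1$. By Lemma~\ref{lem:parity} and Hoeffding's inequality,
\[
\Pr\Bigl[\,\Bigl|\sum_{i\le J}\alpha_iG_v(w_i;q)-\theta A_v\Bigr|>H^{5/8}\Bigr]\le2e^{-H^{1/4}/8}.
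\]

It remains to account for the use of $\hat q$. Let $I$ be the number of $i\le J$ with $u_i\ne0$. The estimate $\hat q$ averages $I$ independent values in $[0,1]$ of mean $q$. Hence $\sqrt I\,|\hat q-q|\le H^{1/8}$, except with probability at most $2e^{-2H^{1/4}}$. Only these $I$ words contribute to $Z_v$, and $G_v(w;z)$ is $m$-Lipschitz in $z$. By the Cauchy--Schwarz inequality, replacing $q$ with $\hat q$ changes the sum by at most
\[
m\,|\hat q-q|\,\sqrt I\,\sqrt{4H}\le2mH^{5/8}.
\]

Stage $t$ tests at most $(t+1)^{m+1}$ vectors, and $H\ge t^2$. The failure probabilities are therefore summable over $t$. By the Borel--Cantelli lemma, almost surely all sufficiently late stages satisfy
\[
|Z_v-\theta A_v|\le(2m+1)H^{5/8}\quad\text{for every tested }v.
\]
Since $H\to\infty$ and $\theta\ne0$, all sufficiently late stages accept the finitely many elements of $\mg(M)$ and no vector outside $M$. The accepted vectors then generate $M$, and the output no longer changes.
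\end{proof}

Theorems~\ref{thm:neg} and~\ref{thm:pos} combine to the exact threshold.

\begin{theorem}\label{thm:main}
Let $|\Sigma|=2$, fix a letter distribution, and let $f$ be non-decreasing and unbounded. There is a learner that succeeds with probability one for every pattern and every $f$-dense schedule if and only if $\sum_N f(N)^2/N^2=\infty$.
\end{theorem}

Taking $f(N)=\lfloor\sqrt N\rfloor$ in Theorem~\ref{thm:pos} and using the law of large numbers, we also obtain the following.

\begin{corollary}
A single computable learner identifies every language in $\eLlen$ with probability one from random fillings of independent vectors with a common distribution on the gap monoid $M$, provided this distribution is positive on $\{0\}\cup\mg(M)$.
\end{corollary}

\section{Efficient Learning from Independent Substitutions}\label{sec:poly}

The learner above is inefficient for two reasons. The signal $\theta$ can be exponentially small, and exponentially many vectors are tested. We now remove both obstacles when the variable lengths are independent.

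Each variable $x$ has an unknown distribution $\pi_x$ on $\N$. An example is obtained by drawing independent lengths $\ell_x\sim\pi_x$ and taking a random filling of $\sum_x\ell_x\gamma(x)$. Let $\mu$ be the distribution of this vector. Different examples are independent.

\begin{definition}
Let $\pi$ be a distribution on $\N$ with $\pi(0)>0$. Define numbers $\kappa_t$ by the identity of formal power series
\[
\sum_{t\ge0}\frac{\pi(t)}{\pi(0)}z^t=\exp\Bigl(\sum_{t\ge1}\kappa_tz^t\Bigr).
\]
We call $\pi$ \emph{moderate} if $\sum_{t\ge1}|\kappa_t|\le2\ln(1/\pi(0))$.
\end{definition}

\begin{example}
Geometric, Poisson and negative binomial distributions have $\kappa_t\ge0$ for all $t$. Hence $\sum_t|\kappa_t|=\ln(1/\pi(0))$, and they are moderate. Every distribution with $\pi(0)\ge2/3$ is moderate as well. Indeed, with $y=1/\pi(0)-1\le1/2$, the logarithmic series gives $\sum_t|\kappa_t|\le-\ln(1-y)\le2\ln(1+y)$.
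\end{example}

\begin{theorem}\label{thm:poly}
Fix $\beta>0$. There is a randomized algorithm that receives $n,\tau,\delta$ and random examples, runs in time polynomial in $n$, $1/\tau$ and $\log(1/\delta)$, and has the following property. Assume that
\begin{enumerate}
\item the target pattern $p$ has length at most $n$;
\item every letter has probability at least $\beta$, and every $\pi_x$ is moderate;
\item all variables are erased with probability at least $\tau$, and, for each variable $x$, the probability that $\ell_x=1$ and all other variables are erased is at least $\tau$.
\end{enumerate}
Then, with probability at least $1-\delta$, the algorithm outputs a pattern of length at most $|p|$ with the same terminal word and gap monoid as $p$.
\end{theorem}

The degree of the polynomial depends on $\beta$. For geometric lengths whose means are at least $n^{-O(1)}$ and sum to $O(\log n)$, the time is polynomial in $n$, whatever the number of variables. For $k$ variables with geometric lengths of mean one, it is $2^{O(k)}n^{O(1)}$ for constant $\delta$. The algorithm never decides membership in a pattern language, which is NP-complete~\cite{JNPWW25}.

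In the rest of this section, ``polynomial'' refers to $n$, $1/\tau$ and $\log(1/\delta)$. We may assume that $1/\beta$ and $1/\tau$ are integers and at least $2$. A \emph{$B$-test} is a function $h\colon\Sigma^*\to[-B,B]$, computable in polynomial time, that vanishes on words longer than $n$ and depends only on the length of a word and the positions of its $b$'s. In particular, no example has to be read beyond its first $n+1$ letters.

\paragraph{Finding $s$ and $q$.}
With high probability, $O(\tau^{-1}\log(1/\delta))$ examples include $s$, which is the shortest possible example. If $p$ has a variable, they also include a word $w$ with $m<|w|\le n$. If no such word appears, we output $s$. Otherwise we average $(|w|_b-|s|_b)/(|w|-m)$ over polynomially many such words. This gives a rational $\hat q\in[\beta,1-\beta]$ within any prescribed inverse polynomial of $q$.

From here on, examples are used only to estimate means of $B$-tests for polynomially bounded $B$. Replacing $q$ with $\hat q$ changes such a mean by at most $2Bn|q-\hat q|$, by coupling the letters one at a time. This can be absorbed into the estimation error. We therefore treat $s$ and $q$ as known, with $q$ rational of polynomial bit length.

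\medskip
The first lemma replaces Lemma~\ref{lem:parity} by a test whose bound does not depend on $m$.

\begin{lemma}\label{lem:test}
Let $1/\epsilon$ be a polynomially bounded positive integer, and let $m+|v|\le n$. One can construct in polynomial time an $\epsilon^{-1/\beta}$-test $F_v$ such that
\[
\bigl|\E_uF_v-\one[u=v]\bigr|\le\epsilon\quad\text{for all }u\in\N^{m+1}.
\]
\end{lemma}

\begin{proof}
Replacing $\chi$ with $1-\chi$ if necessary, we may assume $\beta\le q\le1/2$. For $|w|=m+|v|$, let
\[
Y(w)=\sum_{i\in T(v)}\chi(w[i])-\sum_{j=1}^m\chi(c_j).
\]
We will set $F_v(w)=g(Y(w))$ for these words, and $F_v(w)=0$ for all others.

Let $w$ be a random filling of $u$, where $|u|=|v|$. Put $d=|T(v)\setminus T(u)|=|T(u)\setminus T(v)|$. Let $e\le d$ be the number of terminals with $\chi$-value $1$ that $u$ places outside $T(v)$. Then $Y(w)$ has the distribution $P_{d,e}$ of $\operatorname{Bin}(d,q)-e$. Moreover, $d=0$ if and only if $u=v$. With $B=\epsilon^{-1/\beta}$, we thus need a function $g\colon\{-m,\dots,m\}\to[-B,B]$ satisfying
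\[
\Bigl|\sum_yP_{d,e}(y)g(y)-\one[d=0]\Bigr|\le\epsilon\qquad(0\le e\le d\le m).
\]
This is a linear program of polynomial size, so it suffices to prove that it is feasible.

Consider all vectors $\bigl(\sum_yP_{d,e}(y)g(y)+r_{d,e}\bigr)_{d,e}$ with $|g|\le B$ and $|r_{d,e}|\le\epsilon$. They form a compact convex set. By the separation theorem, this set contains $(\one[d=0])_{d,e}$ provided that every real vector $(a_{d,e})$ satisfies
\begin{equation}\label{eq:dual}
|a_{0,0}|\le\epsilon A+B\Delta,\quad\text{where }A=\sum_{d,e}|a_{d,e}|,\quad \Delta=\Bigl\|\sum_{d,e}a_{d,e}P_{d,e}\Bigr\|_1.
\end{equation}
To verify this, define
\[
\Psi(\zeta)=\sum_{d,e}a_{d,e}\,(1-1/\zeta)^{-e}\,(1-q/\zeta)^d
\]
on the strip $q/2\le\operatorname{Re}\zeta\le1/2$. There we have $|\zeta-q|\le|\zeta|\le|\zeta-1|$ and $\zeta\ne0,1$. So $\Psi$ is holomorphic and $|\Psi|\le A$. Also $\Psi(q)=a_{0,0}$.

For $z=1-1/\zeta$, we have $1-q/\zeta=1-q+qz$. Therefore
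\[
\Psi(\zeta)=\sum_y\sum_{d,e}a_{d,e}P_{d,e}(y)\,z^y.
\]
On the line $\operatorname{Re}\zeta=1/2$ we have $|z|=1$, and hence $|\Psi|\le\Delta$. Put $\vartheta=q/(1-q)$, so that $q=(1-\vartheta)\frac q2+\vartheta\frac12$. Hadamard's three-lines theorem and the weighted inequality of arithmetic and geometric means give
\[
|a_{0,0}|\le A^{1-\vartheta}\Delta^{\vartheta}\le\epsilon A+\epsilon^{-(1-\vartheta)/\vartheta}\Delta .
\]
Since $(1-\vartheta)/\vartheta=(1-2q)/q\le1/\beta$, this proves~\eqref{eq:dual}.
\end{proof}

Lemma~\ref{lem:test} measures a given vector. The next lemma finds an unknown one. For a function $\rho\colon\N^{m+1}\to\mathbb R$, write $\|\rho\|=\sum_u|\rho(u)|$ and $\langle\rho,h\rangle=\sum_u\rho(u)\,\E_uh$. Let
\[
B_0=\beta^{-1-\lceil2\log_{3/2}(1/\tau)\rceil},
\]
which is polynomial in $1/\tau$.

\begin{lemma}\label{lem:search}
Let $\rho\ge0$ be supported on vectors of size $\ell\le n-m$. Assume that $\|\rho\|\le1/\tau$ and that every non-zero value of $\rho$ is at least $\tau$. Suppose we can obtain $\langle\rho,h\rangle$ within $\tau/8$ for every $B_0$-test $h$ supported on words of length $m+\ell$. Then $O(n)$ such estimates and polynomial time suffice to find a vector in the support of $\rho$, or to conclude that $\rho=0$.
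\end{lemma}

\begin{proof}
Start with $h=\one[|w|=m+\ell]$. One estimate decides whether $\rho=0$. If not, we scan the positions $i=1,\dots,m+\ell$ and decide which of them carry terminals. Let $T$ be the set of positions chosen before step $i$, and let
\[
S=\{u\mid\rho(u)>0,\ T(u)\cap\{1,\dots,i-1\}=T\}.
\]

\emph{Invariant.} The set $S$ is non-empty. The test $h$ depends only on the length and on the positions before $i$. For all $u$ in the support of $\rho$, we have $\E_uh=\one[u\in S]$.

If $|T|=m$, there is nothing left to decide. Otherwise, partition $S$ into $S_1=\{u\in S\mid i\in T(u)\}$ and $S_0=S\setminus S_1$. All vectors in $S_1$ place the \emph{same} terminal $c=c_{|T|+1}$ at position $i$. Hence
\[
g(w)=\frac{\chi(w[i])-q}{\chi(c)-q}
\]
has $\E_ug=1$ for $u\in S_1$ and $\E_ug=0$ for $u\in S_0$. Under every $\E_u$, the functions $h$ and $g$ are independent. It follows that
\[
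\E_u[hg]=\one[u\in S_1],\qquad \E_u[h(1-g)]=\one[u\in S_0]
\]
on the support of $\rho$. These two tests thus give estimates of the masses $\rho(S_1)$ and $\rho(S_0)$. A part is empty exactly if its estimate is below $\tau/2$.
\begin{itemize}
\item If one part is empty, we follow the other part and leave $h$ unchanged.
\item Otherwise, we follow a part with the smaller estimate and replace $h$ with the test for that part.
\end{itemize}
We add $i$ to $T$ if we follow $S_1$. Both cases preserve the invariant.

In the second case $\rho(S)\ge2\tau$, and the new mass is at most $\rho(S)/2+\tau/8\le\frac23\rho(S)$. The mass stays between $\tau$ and $1/\tau$, so this case occurs at most $2\log_{3/2}(1/\tau)$ times. Since $|g|,|1-g|\le1/\beta$, all tests used are $B_0$-tests. At the end, $T=T(u)$ for a vector $u$ in the support.
\end{proof}

We cannot apply this lemma to $\mu$ directly, since $\mu$ may be spread over exponentially many vectors of one size. We will first subtract the contribution of the variables already found.

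Consider the functions on $\N^{m+1}$ of finite norm, with convolution $*$ as their product. This product is commutative and satisfies $\|\rho*\sigma\|\le\|\rho\|\,\|\sigma\|$. Let $\exp(\sigma)=\sum_{j\ge0}\sigma^{*j}/j!$, and let $\one_v$ be the point mass at $v$. We write $\sigma_\ell$ and $\sigma_{<\ell}$ for the restrictions of $\sigma$ to vectors of size $\ell$ and of size less than $\ell$. If $\kappa_{x,t}$ are the coefficients belonging to $\pi_x$, put
\[
\kappa=\sum_x\sum_{t\ge1}\kappa_{x,t}\,\one_{t\gamma(x)},\qquad \nu=\mu/\mu(0).
\]
Since the lengths are independent and $\mu(0)=\prod_x\pi_x(0)$, the assumptions of the theorem give
\begin{equation}\label{eq:kappa}
\nu=\exp(\kappa),\qquad e^{\|\kappa\|}\le\tau^{-2},\qquad
\kappa_{x,1}=\frac{\pi_x(1)}{\pi_x(0)}\ge\tau,\qquad\sum_x\kappa_{x,1}\le\frac1\tau .
\end{equation}

\begin{lemma}\label{lem:estimate}
Let $\sigma$ be an explicitly given rational function of polynomial description length, with finite support, $\sigma(0)=0$ and $\|\sigma\|\le\|\kappa\|+1$. Let $h$ be a $B$-test for polynomially bounded $B$, and let $m+|v|\le n$. Then each of
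\[
\langle\nu,h\rangle,\qquad\langle\one_v,h\rangle,\qquad\langle\exp(\sigma),h\rangle,\qquad\bigl(\nu*\exp(-\sigma)\bigr)(v)
\]
can be estimated in polynomial time, within any inverse polynomial error and with failure probability $\delta$ divided by any polynomial.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, it suffices to express these quantities through means of polynomially bounded random variables that we can sample. The first is the mean of $h$ on examples, divided by $\mu(0)=\Pr[w=s]\ge\tau$. The second is the mean of $h$ on random fillings of $v$.

Let $Z=\sum_{j\le n}\|\sigma\|^j/j!\le e\tau^{-2}$. Choose $j\in\{0,\dots,n\}$ with probability $\|\sigma\|^j/(j!\,Z)$, and draw $j$ independent vectors with probabilities proportional to $|\sigma|$. Let $V$ be their sum, and let $W$ be the product of the signs of $\sigma$ on them. Powers $\sigma^{*j}$ with $j>n$ vanish on vectors of size at most $n$. Hence
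\[
\exp(\sigma)(u)=\E\bigl[ZW\,\one[V=u]\bigr]\qquad\text{for }|u|\le n.
\]
The third quantity is therefore the mean of $ZWh(w')$, where $w'$ is a random filling of $V$.

Perform the same experiment with $-\sigma$. The fourth quantity is then $\E[ZW\mu(v-V)]/\mu(0)$, where terms with $v-V\notin\N^{m+1}$ count as zero. Replace $\mu(v-V)$ with $F_{v-V}(w)$ for a fresh example $w$. By Lemma~\ref{lem:test}, this gives a polynomially bounded variable and introduces an error of at most $Z\epsilon/\tau$. This error is small enough for a suitable inverse polynomial $\epsilon$.
\end{proof}

We are now ready to describe the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\eta=\min\{1/(2n^2),\ \tau^3/(48B_0)\}$. The algorithm runs in rounds $\ell=1,\dots,n-m$. It maintains a set $Q$ of vectors and a function $\sigma$, initially $Q=\emptyset$ and $\sigma=0$. Assume for now that all estimates are as accurate as requested.

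\emph{Invariant.} At the start of round $\ell$, the following statements hold.
\begin{enumerate}
\item Every element of $Q$ is a gap vector of $p$. Every gap vector of size less than $\ell$ is a positive integer multiple of an element of $Q$.
\item The function $\sigma$ is supported on at most $n$ vectors of each size $1,\dots,\ell-1$, and $\|(\kappa-\sigma)_j\|\le2n\eta^2$ for all $j<\ell$.
\end{enumerate}
In particular, $\Delta=\kappa_{<\ell}-\sigma$ has norm at most $2n^2\eta^2\le\eta$. The function $\sigma$ is not changed until the round ends.

\emph{Measuring a vector.} Let $|v|=\ell$. By~\eqref{eq:kappa}, we have $\nu*\exp(-\sigma)=\exp(\kappa-\sigma)$. A sum of two or more non-zero vectors can equal $v$ only if all of them have size less than $\ell$. Thus
\[
\bigl(\nu*\exp(-\sigma)\bigr)(v)=\kappa(v)+\sum_{j\ge2}\frac{\Delta^{*j}(v)}{j!}.
\]
The last sum has absolute value at most $\eta^2$. So Lemma~\ref{lem:estimate} provides a number $\hat\kappa(v)$ with
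\[
|\hat\kappa(v)-\kappa(v)|\le2\eta^2.
\]
Earlier errors enter only quadratically, which prevents them from growing from round to round.

\emph{Finding new vectors.} Let $K$ be the set of vectors of size $\ell$ that are positive integer multiples of elements of $Q$. Then $|K|\le|Q|\le n$. We measure all of them. Let $\rho$ be the restriction of $\kappa_\ell$ to the complement of $K$.

A vector $t\gamma(x)$ of size $\ell$ with $t\ge2$ lies in $K$ by the invariant. Hence, for $v\notin K$ of size $\ell$,
\[
\rho(v)=\sum_{x:\gamma(x)=v}\kappa_{x,1}.
\]
The support of $\rho$ thus consists exactly of the gap vectors of size $\ell$ outside $K$. By~\eqref{eq:kappa}, $\rho$ satisfies the assumptions of Lemma~\ref{lem:search}.

To supply the estimates for that lemma, put
\[
\hat\rho=\bigl(\nu-\exp(\sigma)\bigr)_\ell-\sum_{v\in K}\hat\kappa(v)\one_v.
\]
We have $\nu_\ell=\kappa_\ell+\exp(\kappa_{<\ell})_\ell$ and $\exp(\sigma)=\exp(\kappa_{<\ell})*\exp(-\Delta)$. Therefore
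\[
\|\hat\rho-\rho\|\le e^{\|\kappa\|}(e^\eta-1)+2n\eta^2\le3\tau^{-2}\eta\le\frac{\tau}{16B_0}.
\]
For a $B_0$-test $h$ supported on words of length $m+\ell$, Lemma~\ref{lem:estimate} gives $\langle\hat\rho,h\rangle$ within $\tau/16$. This is an estimate of $\langle\rho,h\rangle$ within $\tau/8$.

Apply Lemma~\ref{lem:search}. If it returns a vector, add it to $Q$ and to $K$, measure it, and repeat with the new $\rho$. Once it reports $\rho=0$, set $\sigma(v)=\hat\kappa(v)$ for $v\in K$ and end the round. At this point, $K$ contains the support of $\kappa_\ell$ and all gap vectors of size $\ell$. So the invariant holds for $\ell+1$.

\emph{Output.} Every gap vector has size at most $n-m$. After the last round, $Q$ is therefore a set of gap vectors of $p$ that generates $M$. We output a pattern with terminal word $s$ and one variable for each element of $Q$. Its length is at most $|p|$.

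There are at most $2n$ searches and $O(n^2)$ estimates in total. We use fresh randomness for each estimate and make their failure probabilities, including those for $s$ and $q$, sum to at most $\delta$. The algorithm is stopped if it exceeds the resulting polynomial time bound.
\end{proof}

\section{A Lower Bound for Geometric Lengths}\label{sec:lower}

A variable that is almost always erased is obviously hard to detect. We now show that polynomially many examples do not suffice even if every variable is non-empty with probability $1/2$. The proof uses the classical pigeonhole solution of the Prouhet--Tarry--Escott problem.

\begin{theorem}\label{thm:lower}
Fix any letter distribution, and let $\pi_x(t)=2^{-t-1}$ for all $x$ and $t$. A learner that identifies the language of every terminal-free pattern of length at most $n$ with probability at least $2/3$ needs $2^{\Omega(n^{1/4}/\sqrt{\log n})}$ examples.
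\end{theorem}

\begin{proof}
Let $G=\lfloor\sqrt{n/8}\rfloor$ and $R=\lfloor\frac12\sqrt{G/\log_2(2G)}\rfloor$, where $n$ is large. For $A\subseteq\{G,\dots,2G-1\}$, put $\bar A=A\cup\{2G,\dots,4G-1\}$. Let $p_A$ be a terminal-free pattern that has, for each $g\in\bar A$, one variable occurring $g$ times. Then $|p_A|\le8G^2\le n$. The word lengths below $2G$ determine $A$, so these patterns generate distinct languages.

The tuple of power sums $(\sum_{g\in A}g^j)_{j=1}^R$ takes at most
\[
\prod_{j=1}^R(2G)^{j+1}\le(2G)^{2R^2}<2^G
\]
values. Fix distinct sets $A,A'$ with the same tuple. Given its length, an example consists of independent letters for both patterns. It thus suffices to compare the two length distributions. For $p_A$, the length has mean at most $8G^2$ and characteristic function
\[
\Phi_A(t)=\prod_{g\in\bar A}\frac1{2-e^{igt}}.
\]
We bound $|\Phi_A(t)-\Phi_{A'}(t)|$ on $[-\pi,\pi]$.

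\emph{Case $|t|\le1/(8G)$.} The function $\psi(z)=-\log(2-e^{iz})$ is holomorphic and bounded by $2$ on $|z|\le1/2$, and $\psi(0)=0$. By Cauchy's estimates, its Taylor remainder after degree $R$ is at most $2^{1-R}$ on $|z|\le1/4$. Since the power sums agree,
\[
\Bigl|\sum_{g\in\bar A}\psi(gt)-\sum_{g\in\bar A'}\psi(gt)\Bigr|\le4G\,2^{-R}.
\]
Both sums have non-positive real part. Hence $|\Phi_A(t)-\Phi_{A'}(t)|\le4G\,2^{-R}$.

\emph{Case $1/(8G)\le|t|\le\pi$.} Here
\[
\Bigl|\sum_{g=2G}^{4G-1}e^{igt}\Bigr|\le2G\cos(1/16).
\]
For $|t|\le\pi/G$, this follows by pairing $g$ with $g+G$. For larger $|t|$, the geometric sum is at most $\pi/|t|\le G$. Moreover, $|2-e^{iz}|^2=1+4(1-\cos z)\ge e^{1-\cos z}$ for real $z$. Consequently, $|\Phi_A(t)|$ and $|\Phi_{A'}(t)|$ are both at most $e^{-G(1-\cos(1/16))}$.

By Fourier inversion, the probabilities of any single length differ by at most some $\Delta=2^{-\Omega(R)}$. Sum this bound over the lengths below $\Delta^{-1/2}$, and apply Markov's inequality to the remaining lengths. The total variation distance between single examples is then $O(G^2\sqrt\Delta)=2^{-\Omega(R)}$.

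A successful learner needs samples whose distributions have total variation distance at least $1/3$. It therefore needs $2^{\Omega(R)}$ examples, and $R=\Theta(n^{1/4}/\sqrt{\log n})$.
\end{proof}

\section{Conclusions}

Over two letters, single words can conceal a generator of the gap monoid, but sufficiently many random fillings reveal it. Against an adversary that fixes the gap lengths in advance, the required frequency is given exactly by the divergence of $\sum_Nf(N)^2/N^2$ (Theorem~\ref{thm:main}). At this threshold, the best guaranteed success probability jumps from $0$ to $1$. For independent moderate lengths and letter probabilities bounded away from zero, the monoid can be recovered in time polynomial in $n$ and $1/\tau$ (Theorem~\ref{thm:poly}), though not in $n$ alone (Theorem~\ref{thm:lower}).

Two questions remain open. The first is whether Theorem~\ref{thm:poly} extends to dependent variable lengths. Lemma~\ref{lem:test} does not need independence, but our search for new generators does. The second is the exact sample complexity for geometric lengths of mean one, which our results place between $2^{\Omega(n^{1/4}/\sqrt{\log n})}$ and $2^{O(n)}$.

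\end{document}
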